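\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newcommand{\e}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}~}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
{\LARGE\bf Optimal Confidence Limits for Functionals of}\\[1ex]
{\LARGE\bf Weighted Empirical Distributions:}\\[1ex]
{\LARGE\bf the Price of Heterogeneity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent{\bf Abstract:}~~This paper finds, to second order, the best one-sided confidence limit for a smooth functional of the weighted average distribution of independent observations, when their distributions may differ arbitrarily. To first order, limits designed for identically distributed data are known to be conservative. We show that in general this fails at second order, for every efficient limit. The failure is measured by a constant $\Pi$, the value of an extremal problem over all ways of writing each distribution as a mixture.

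We construct a limit whose undercoverage is $o(n^{-1/2})$ under arbitrary heterogeneity. If the distributions are equal or vary slowly, it lies $\Pi/n$ below the Cornish-Fisher limit, and no limit with the same guarantee is more accurate to second order. In dimension $d$ the price $\Pi$ can be of order $d$, and so becomes a first order effect when $d$ reaches $n^{1/2}$. We show that it is again the exact price at normal distributions, for $d\le n^{\beta}$ with $\beta<2/3$.

\section{Introduction and Summary}

Withers and Nadarajah (2010) obtained the cumulant coefficients of a smooth functional of a weighted empirical distribution for independent observations with arbitrary distributions. For independent and identically distributed ({\it iid}) observations, estimating such coefficients gives confidence limits of higher order accuracy (Withers, 1983). For non-iid observations they cannot be estimated in general, because they involve products of integrals against a distribution that is sampled only once. This paper finds the best confidence limit that can be given in spite of this.

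The usual remedy is to treat the data as iid and accept some conservatism. Hoeffding (1956) justified this exactly for Bernoulli trials, and Liu and Singh (1995) to first order for the bootstrap. For related first order theory see Han and Qian (2018) on weighted $U$-statistics and Kuchibhotla {\it et al.} (2018) on least squares. The higher order results known to us, from Liu (1988) to Gafarov and Ura (2026), give the observations or scores a common or nearly common mean, which removes the terms that cannot be estimated. Second order efficiency is well understood for iid data (Bickel {\it et al.}, 1981). We know of no such theory under unrestricted heterogeneity.

Section 2 defines the price $\Pi$ and states three results: iid data are not least favourable when $\Pi>0$; paying $\Pi/n$ restores validity; and the resulting limit is second order optimal. Section 3 evaluates $\Pi$, in particular for the variance. Section 4 lets the dimension grow and gives an application to regression. The proofs for Sections 2 and 4 are in the appendices. We do not treat third order optimality.

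Let $X_1,\ldots,X_n$ be independent in $R^s$ with distributions $F_1,\ldots,F_n$, which we call an {\it array}. Let $w_1,\ldots,w_n$ be known weights with sum $n$. All of these may depend on $n$. Put
\[
\wh F(x)=n^{-1}\sum_i w_iI(X_i\le x),\qquad F=n^{-1}\sum_i w_iF_i .
\]
We want a lower confidence limit for $\theta=T(F)$. Upper limits follow on replacing $T$ by $-T$.

We take $T(G)=t(\int f\,dG)$. Here $f$ is a measurable map into a separable Banach space $\mathbb B$ of type 2, such as $R^d$, a Hilbert space, or $L^r$ with $2\le r<\infty$. The function $t$ has three bounded continuous Fr\'echet derivatives on an open set $\Omega\subset\mathbb B$. This includes smooth functions of moments. It also includes $L$-estimates $\int_0^1J(G(u))du$ for smooth $J$ and data in $[0,1]$, with $f(x)=I(x\le\cdot)\in L^4[0,1]$.

Let $Y_i=w_if(X_i)$ have law $P_i$ and mean $\mu_i$. Let $\ov Y$ and $\mu$ be the averages of the $Y_i$ and the $\mu_i$. So $\theta=t(\mu)$ and $\wh\theta=T(\wh F)=t(\ov Y)$. Set
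\[
\e=n^{-1/2},\quad \ell=t'(\mu),\quad Q=t''(\mu),\quad Q(y)=Q(y,y),\quad \eta_i=Y_i-\mu_i,\quad x_i=\ell(\eta_i),
\]
\[
\sigma^2=\frac1n\sum_i Ex_i^2,\quad a_{11}=\frac1{2n}\sum_i EQ(\eta_i),\quad
\kappa_3=\frac1n\sum_i Ex_i^3,\quad \zeta=\frac1n\sum_i Ex_i\eta_i .
\]
The leading variance, bias and skewness coefficients of Withers and Nadarajah (2010) are then $a_{21}=\sigma^2$, $a_{11}$ and $a_{32}=\kappa_3+3Q(\zeta)$. The following example shows why overestimating $a_{21}$ is not enough.

\begin{example}
Let $T$ be the variance, $w_i\equiv1$ and $Z$ standard normal. Let half of the $F_i$ be the law of $|Z|$ and half the law of $-|Z|$. Then $F$ is standard normal, and $a_{21}=2$ and $a_{32}=8$, just as for iid normal data. But $a_{11}=-1+2/\pi$ instead of $-1$. So a lower limit calibrated for iid data is too high by $2/(\pi n)$, and there is no spare variance to absorb the error. If the two half-normal laws are allotted by tossing a coin, the data are exactly iid normal.
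\end{example}

Call a sequence of arrays {\it regular} if the following hold.
\begin{itemize}
\item[(R1)] The distance from $\mu$ to the complement of $\Omega$ is bounded away from 0.
\item[(R2)] $\sigma^2$ is bounded away from 0.
\item[(R3)] For each $r\ge1$, $n^{-1}\sum_iE|Y_i|^r$ is bounded by some $C_r$.
\end{itemize}
In $R^d$, $|y|$ is the norm $\|y\|$. In general $|y|=\inf\{c>0:y\in c\mathbb K\}$ for some fixed compact convex symmetric subset $\mathbb K$ of the unit ball. So (R3) is automatic if the weights are bounded and $f$ has relatively compact range. No relation between the different $F_i$ is assumed, nor any non-lattice condition.

\section{The Price of Heterogeneity and the Optimal Limit}

How far must a lower limit be moved to allow for heterogeneity that cannot be seen? Fix $0<\alpha<1/2$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution and density. A {\it limit} $L=L_n$ is any statistic, possibly randomized. Call it {\it honest} if
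\[
P(L\le\theta)\ge1-\alpha-o(\e)\quad\mbox{for every regular sequence of arrays.}
\]
This is equivalent to the same bound holding uniformly over all arrays that satisfy (R1)--(R3) with given constants and $\mathbb K$.

A {\it signal} for a random element $Y$ with law $H$ is any random element $A$ defined jointly with $Y$. Conditioning on $A$ writes $H$ as a mixture. With $M=E(Y\mid A)-EY$, define
\begin{align*}
\Gamma_\lambda(H)&=\sup_A E\{-Q(M)/2-\lambda\,\ell(M)^2\},\qquad 0\le\lambda<\infty,\\
\Gamma_\infty(H)&=\sup_A\{-EQ(M)/2:\ \ell(M)=0\mbox{ a.s.}\}.
\end{align*}
These are non-negative, since $A$ may be constant. The {\it price} of the array is
\[
\Pi=n^{-1}\sum_i\Gamma_\infty(P_i).
\]
For iid observations, in terms of the von Mises derivatives $T_x$ and $T_{xy}$ at $F$,
\[
\Pi=\Big(n^{-1}\sum_iw_i^2\Big)\ \sup E\Big\{-\frac12\int\!\!\int T_{xy}\,dG(x)dG(y)\Big\},
\]
the supremum being over random distributions $G$ with $EG=F$ and $\int T_x\,dG(x)=0$. Optimization over signals is known in economics as Bayesian persuasion (Rayo and Segal, 2010; Kamenica and Gentzkow, 2011). Its appearance in coverage probabilities seems to be new.

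\begin{theorem}\label{fail}
Take a regular sequence of arrays, with probability $P$. Let $L$ be any limit such that $n^{1/2}(\wh\theta-L)-z\sigma\to0$ in $P$-probability. Then there is a regular sequence, with probability $P'$ and the same $\theta$, such that
\[
P'(L\le\theta)\le P(L\le\theta)-\e\,\phi(z)\Pi/\sigma+o(\e).
\]
\end{theorem}

The bootstrap-$t$, $BC_a$ and Cornish-Fisher limits have iid coverage $1-\alpha+O(n^{-1})$ under the usual conditions (Hall, 1992). So when $\Pi>0$ they all undercover by order $n^{-1/2}$ for some non-iid arrays. This is the order of error that they were designed to remove.

We now construct an honest limit. Let $m=\lceil\log n\rceil$. Divide $1,\ldots,n$ into blocks $I$ of consecutive indices, of sizes $m_I\in[m,2m)$. For $i\in I$, let $\ov Y_{(i)}$ be the mean over $I$, and put $e_i=Y_i-\ov Y_{(i)}$ and $c_i=m_I/(m_I-1)$. With $\wh\ell=t'(\ov Y)$ and $\wh Q=t''(\ov Y)$, set
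\begin{gather*}
\wh\sigma^2=\frac1n\sum_ic_i\wh\ell(e_i)^2,\qquad
\wh\kappa_3=\frac1n\sum_i\wh\ell(e_i)^3,\qquad
\wh\zeta=\frac1n\sum_ic_i\wh\ell(e_i)e_i,\\
\wh\kappa=\frac1{2n}\sum_ic_i\wh Q(e_i)-\frac{(2z^2+1)\wh\kappa_3+3(z^2+1)\wh Q(\wh\zeta)}{6\wh\sigma^2},\\
\wh\Pi=\frac1n\sum_Im_I\wh\Gamma_{\sqrt m}(\wh P_I).
\end{gather*}
Here $\wh P_I$ is the empirical law of the $Y_i$ in block $I$, and $\wh\Gamma_\lambda$ is $\Gamma_\lambda$ computed with $\wh\ell$ and $\wh Q$. Let $Z$ be standard normal and independent of the data. Define
\[
L^0=\wh\theta-\e z\wh\sigma-\wh\kappa/n+n^{-5/6}Z,\qquad L^*=L^0-\wh\Pi/n,
\]
with the value $-\infty$ if $\ov Y\notin\Omega$ or $\wh\sigma=0$. So $L^0$ is the Studentized Cornish-Fisher limit with coefficients estimated within blocks. The term in $Z$ serves only to remove lattice effects.

Let $\Delta(H,H')=\inf(E\|Y-Y'\|^2)^{1/2}$, the infimum being over couplings of $H$ and $H'$. Call a regular sequence {\it slowly varying} if
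\begin{itemize}
\item[(S1)] $n^{-1}\sum_{i<n}\Delta(P_i,P_{i+1})^2=O(n^{-\gamma})$ for some $\gamma>1/2$;
\item[(S2)] $\lim_{c\downarrow0}\limsup_n n^{-1}\#\{i:Ex_i^2<c\}=0$.
\end{itemize}
These conditions allow iid data with equal weights or with $w_i=2i/(n+1)$. They also allow smooth trends $F_i=F(\cdot,i/n)$ and change points.

\begin{theorem}\label{honest}
The limit $L^*$ is honest. For every slowly varying sequence, $\wh\Pi-\Pi\to0$ in probability and
\[
P(L^0\le\theta)=1-\alpha+o(\e),\qquad
P(L^*\le\theta)=1-\alpha+\e\,\phi(z)\Pi/\sigma+o(\e).
\]
\end{theorem}

So the constant in Theorem \ref{fail} cannot be increased. The next result compares $L^*$ with all honest limits, whether efficient or not.

\begin{theorem}\label{opt}
Let $L$ be any honest limit. For every slowly varying sequence and every $\delta>0$,
\[
P(L>\theta-\delta\sigma\e)\le P(L^*>\theta-\delta\sigma\e)+o(\e).
\]
\end{theorem}

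That is, $L^*$ is second order uniformly most accurate, simultaneously at all slowly varying sequences. The competitor $L$ may even be chosen with knowledge of the true array.

\section{Some Simple Examples}

For functions of moments, whether $\Pi$ vanishes is decided by the curvature of the level surface of $t$.

\begin{proposition}\label{spec}
Let $H$ be a law on $R^d$ with nonsingular covariance $\Sigma$, and let $\ell\ne0$. Let $q_1,\ldots,q_{d-1}$ be the eigenvalues of $Q$ restricted to $\{y:\ell(y)=0\}$, relative to the inner product given by $\Sigma^{-1}$. Then
\[
\Gamma_\infty(H)\le\frac12\sum_j\max(-q_j,0),
\]
with equality if $H$ is normal. Also $\Gamma_\infty(H)=0$ if and only if every $q_j\ge0$.
\end{proposition}

\pf{Proof.} Change coordinates so that $EY=0$ and $\Sigma=I$. The matrix $K=EMM^\top$ satisfies $0\le K\le I$, and its range lies in the kernel of $\ell$. As $EQ(M)={\rm tr}(QK)$, the bound follows. For normal $H$ it is attained when $A=M$ is the orthogonal projection of $Y$ on the eigenvectors with $q_j<0$.

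Now suppose that $\ell(u)=0$ and $Q(u)<0$. The vectors $Eg(Y)Y$, with $g$ bounded and $Eg(Y)=0$, form a linear space contained in no hyperplane. So one of them is $u$. For small $c>0$, let $P(A=\pm1\mid Y)=\{1\pm cg(Y)\}/2$. Then $M=\pm cu$, so $\Gamma_\infty(H)>0$. \done

The normal case is the known solution of a quadratic persuasion problem (Tamura, 2018). If $\Omega$ is convex and $t'$ does not vanish, then $q_j\ge0$ holds throughout $\Omega$ exactly when $t$ is quasi-convex (Crouzeix, 1980). So the functionals whose lower limits never carry a price are the quasi-convex ones.

\begin{note}
In $R^d$ the same argument bounds $\wh\Gamma_{\sqrt m}(\wh P_I)$ by the sum of the positive eigenvalues of $-\wh\Sigma_I(\wh Q/2+\sqrt m\,\wh\ell\,\wh\ell^{\,\top})$, where $\wh\Sigma_I$ is the covariance of $\wh P_I$. Using this bound can only lower $L^*$, so it gives an honest limit in closed form.
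\end{note}

\begin{example}
{\bf A mean or a ratio of means.} The level surfaces are hyperplanes, so $\Pi=0$ for both lower and upper limits. The effect in Theorem \ref{fail} is invisible if only these functionals are studied.
\end{example}

\begin{example}
{\bf The variance.} Here $t$ is concave, so upper limits carry no price. For lower limits take $w_i\equiv1$ and iid standard normal observations. Then
\[
\Pi=\sup\big\{E[\{E(X\mid A)\}^2]:\ E(X^2\mid A)=1\big\}.
\]
Example 1.1 and Proposition \ref{spec} give $2/\pi\le\Pi\le1$. We find the exact value.

Given $A$, the law of $|X|$ has second moment 1. So it is a mixture of laws on two points $a<1<b$, each with second moment 1; see Pinelis (2009) for such decompositions. Replacing $X$ by $|X|$ and passing to these components can only increase the objective. Conversely, any such decomposition of the law of $|X|$, together with the sign of $X$, is an admissible signal. So $1-\Pi$ is the least possible average variance of the components.

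The component on $\{a,b\}$ has variance $\omega(b-a)/(b+a)$, where $\omega=(1-a^2)(b^2-1)/(b^2-a^2)$. Multiplying the mixing law by $\omega$ gives an arbitrary coupling of $2(1-a^2)\phi(a)da$ on $(0,1)$ with $2(b^2-1)\phi(b)db$ on $(1,\infty)$. The cost $(b-a)/(b+a)$ has mixed derivative $2(b-a)/(a+b)^3>0$, so the decreasing coupling is optimal. It pairs $a$ with the root $b=b(a)>1$ of $b\phi(b)=a\phi(a)$. Hence
\[
\Pi=1-2\int_0^1\frac{b(a)-a}{b(a)+a}\,(1-a^2)\phi(a)\,da\approx0.67 .
\]
\end{example}

\section{Examples of Growing Dimension}

Proposition \ref{spec} shows that $\Pi$ can be of order $d$. The shift $\Pi/n$ then exceeds the standard error once $d$ is large compared with $n^{1/2}$. We now show that $\Pi$ is still the exact price there.

Let $Y_i=X_i\in R^d$, where $d\le n^\beta$ for some $\beta<2/3$. Allow $t$ and $\Omega$ to depend on $n$, with the first three derivatives uniformly bounded in operator norm. Put $\Sigma=n^{-1}\sum_iE(Y_i-\mu)(Y_i-\mu)^\top$. In the definition of a regular sequence replace (R3) by
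\begin{itemize}
\item[(R3$'$)] The eigenvalues of $\Sigma$ are bounded away from 0 and $\infty$, and for each $r$, $n^{-1}\sum_iE\|Y_i-\mu\|^r=O(d^{r/2})$.
\end{itemize}
Let $\Lambda(Q,\Sigma)=\sup\{{\rm tr}(QK):0\le K\le\Sigma\}$, the sum of the positive eigenvalues of $\Sigma Q$. With $\wh\Sigma$ the covariance of the whole sample, define
\[
L^+=\wh\theta-\e z\,(\wh\ell^{\,\top}\wh\Sigma\,\wh\ell)^{1/2}-\Lambda(\wh Q,\wh\Sigma)/(2n).
\]
The iid bias correction would use all the eigenvalues, not only the positive ones.

\begin{theorem}\label{high}
(a) $P(L^+\le\theta)\ge1-\alpha-o(1)$ for every regular sequence.

(b) Let $L$ be any limit with the property in (a). For every regular sequence of iid normal arrays and every $\delta>0$,
\[
P(L>\theta-\Pi/n-\delta\sigma\e)\le\Phi(\delta-z)+o(1),
\]
with equality for $L=L^+$.
\end{theorem}

For iid normal data with known covariance, bias reduction gives efficient estimates at rate $n^{-1/2}$ in this range of $d$ (Koltchinskii and Zhilova, 2021). Part (b) shows that no limit valid for non-iid data can achieve that rate if $\Pi/n^{1/2}\to\infty$. The same obstruction occurs in least squares, where it can be seen directly.

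\begin{example}
{\bf A regression coefficient.} Let $X_i=(y_i,u_i,v_i)$ with $v_i\in R^d$ and $w_i\equiv1$. Let $\theta$ be the coefficient of $u$ in the least squares regression of $y$ on $(u,v)$ under $F$. Suppose that in fact all coordinates are iid standard normal, and that $d\to\infty$ with $d\le n/2$. The classical interval then has length of order $n^{-1/2}$.

Condition on $A_i=(v_i,s_i)$, where $s_i={\rm sign}(u_i+y_i)$. Then
\[
E(u_i\mid A_i)=E(y_i\mid A_i)=s_i/\sqrt\pi,\quad E(u_i^2\mid A_i)=1,\quad E(u_iy_i\mid A_i)=0 .
\]
Let $N$ be the projection on the columns of the matrix with rows $v_i^\top$. By partial regression, the conditional array has coefficient
\[
\theta_A=-\frac{s^\top Ns}{\pi n-s^\top Ns}.
\]
Now $s^\top Ns$ has mean $d$ and variance at most $2d$, so $\theta_A\le-\{1+o_p(1)\}d/(\pi n)$. Using ${\rm sign}(u_i-y_i)$ instead gives a coefficient of at least $\{1+o_p(1)\}d/(\pi n)$.

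An interval with coverage $1-\alpha$ for all these arrays contains both values with probability at least $1-2\alpha$. Its length is then at least $\{2+o_p(1)\}d/(\pi n)$. So $d=O(n^{1/2})$ is necessary for intervals of length $O(n^{-1/2})$. For iid data, by contrast, bias correction goes beyond this range (Chang {\it et al.}, 2023).
\end{example}

\appendix
\section*{Appendix A: An Edgeworth Expansion}
\stepcounter{section}

Throughout the appendices $C$ denotes a constant, $g_i=\e x_i/\sigma$ and $S=\sum_ig_i$.

\begin{lemma}\label{edge}
Take a sequence satisfying (R1)--(R3). Let $R$ be a sum of functions with finite moments, each depending on at most two observations. Suppose that $E|R|^r=O(n^c)$ for all $r,c>0$, and that
\[
r_0=ER,\qquad r_1=ERS,\qquad r_2=\sum_{i<j}ERg_ig_j
\]
are bounded. With $h=n^{-1/3}/\sigma$, uniformly in $x$,
\[
P(S+\e R+hZ\le x)=\Phi(x)-\e\phi(x)\Big\{r_0+r_1x+\Big(r_2+\frac{\kappa_3}{6\sigma^3}\Big)(x^2-1)\Big\}+o(\e).
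\]
\end{lemma}

\pf{Proof.} Let $|u|\le n^{3/8}$, $\varphi_i=Ee^{\ii ug_i}$ and $\varphi=\prod_i\varphi_i$. By (R3), $\max_iu^2Eg_i^2\to0$ and $\sum_iEg_i^4=O(\e^2)$. Expanding $\log\varphi_i$ gives, for large $n$, $|\varphi|\le e^{-u^2/4}$ and
\[
\varphi=e^{-u^2/2}\{1+\e\kappa_3(\ii u)^3/(6\sigma^3)\}+O(\e^2u^4e^{-u^2/4}).
\]
Put $\rho_i=e^{\ii ug_i}/\varphi_i-1$. Then
\[
E\rho_i=0,\qquad \sum_iE|\rho_i|^2\le Cu^2,\qquad \sum_iE|\rho_i-\ii ug_i|^2\le C\e^2u^4 .
\]
Also $e^{\ii uS}=\varphi\sum_J\rho_J$, where $\rho_J=\prod_{i\in J}\rho_i$ for $J\subset\{1,\ldots,n\}$. The $\rho_J$ are orthogonal, and $ER^k\rho_J=0$ if $J$ has more than $2k$ elements. So by the Cauchy-Schwarz inequality
\[
|ER^ke^{\ii uS}|\le C|\varphi|(1+|u|)^{2k}(ER^{2k})^{1/2}.
\]
For $k=1$, replacing each $\rho_i$ by $\ii ug_i$ gives in the same way
\[
ERe^{\ii uS}=\varphi\big\{r_0+r_1\ii u+r_2(\ii u)^2+O(\e n^c(1+|u|)^3)\big\}.
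\]
Now expand $e^{\ii u\e R}$ up to the fourth power, with remainder at most $|u\e R|^5$. The characteristic function of $S+\e R+hZ$ then differs from
\[
e^{-u^2/2}\big[1+\e\big\{r_0\ii u+r_1(\ii u)^2+(r_2+\kappa_3/(6\sigma^3))(\ii u)^3\big\}\big]
\]
by $O\{(\e^2n^c+h^2)|u|e^{-u^2/8}+n^c|u\e|^5\}$. Dividing by $|u|$ and integrating over $|u|\le n^{3/8}$ gives $O(n^{c-5/8})=o(\e)$. Outside this range the factors $e^{-h^2u^2/2}$ and $e^{-u^2/2}$ make both transforms negligible. Fourier inversion completes the proof. \done

\section*{Appendix B: Proofs for Section 2}
\stepcounter{section}

Write $\xi=\tO(a_n)$ if $P(\|\xi\|>n^ca_n)=O(n^{-k})$ for all $c,k>0$. Take at most $n$ independent centred $\xi_j$ in $\mathbb B$, and $r\ge2$. Type 2, symmetrization and Kahane's inequality (Ledoux and Talagrand, 1991) give
\begin{equation}\label{mom}
E\Big\|\e\sum_j\xi_j\Big\|^r\le Cn^{-1}\sum_jE\|\xi_j\|^r,
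\end{equation}
where $C$ depends on $r$ and $\mathbb B$. So $V=n^{1/2}(\ov Y-\mu)$ has bounded moments. Since $m=O(\log n)$, it also follows that
\begin{equation}\label{block}
n^{-1}\sum_I(\xi_I-E\xi_I)=\tO(\e)
\end{equation}
whenever $\xi_I$ depends only on block $I$ and $\|\xi_I\|\le C\sum_{i\in I}(1+\|Y_i\|^3)$.

Let $\nu_i=\mu_i-\ov\mu_{(i)}$ be the deviation of $\mu_i$ from its block mean. The spare variance and the hidden bias are
\[
v=n^{-1}\sum_ic_i\ell(\nu_i)^2,\qquad b=-(2n)^{-1}\sum_iQ(\nu_i).
\]
Both are bounded. Put $\ov\sigma^2=\sigma^2+v$.

\begin{lemma}\label{gamma}
Let $\|\ell\|$ and $\|Q\|$ be bounded.

(a) $\Gamma_\lambda(H)$ is non-increasing in $\lambda\in[0,\infty]$ and is at most $CE\|Y\|^2$.

(b) For finite $\lambda$,
\[
|\Gamma_\lambda(H)-\Gamma_\lambda(H')|\le C(1+\lambda)\Delta(H,H')(E\|Y\|^2+E\|Y'\|^2)^{1/2}.
\]
Changing $\ell$ and $Q$ by at most $u$ in norm changes $\Gamma_\lambda(H)$ by at most $C(1+\lambda)uE\|Y\|^2$.

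(c) $\Gamma_\lambda(H)\to\Gamma_\infty(H)$ as $\lambda\to\infty$. The convergence is uniform if $E\|Y\|^4$ is bounded and ${\rm var}\,\ell(Y)$ is bounded away from 0.
\end{lemma}

\pf{Proof.} Part (a) and the second claim of (b) follow from Jensen's inequality. For the first claim of (b), join a signal $A$ for $Y$ to a coupling $(Y,Y')$, making $A$ and $Y'$ independent given $Y$. Then $E\|M-M'\|^2\le4E\|Y-Y'\|^2$, and the Cauchy-Schwarz inequality gives the bound.

For (c) take $EY=0$. By H\"older's inequality $s=E|\ell(Y)|$ is bounded away from 0. In $\Gamma_\lambda$ we need only consider signals $A$ with a non-negative objective. For these, $a=E|\ell(M)|\le C\lambda^{-1/2}$. If $a>0$ we repair $A$ as follows.

Let $\Theta$ be the law of $A$, and regard $M$ as a function of $A$. Define a signal $A''$ by drawing from $(2/a)\ell(M)^-d\Theta$ if $\ell(Y)>0$, and from $(2/a)\ell(M)^+d\Theta$ otherwise. Let $g$ be its density with respect to $\Theta$, and $M''$ its conditional mean function. Since $E\ell(Y)^\pm=s/2$, we have $g\,\ell(M'')=-(s/a)\ell(M)$.

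Let $A'$ equal $A''$ with probability $p=a/(a+s)$, and $A$ otherwise. It has density $\rho=1-p+pg$ and conditional mean $M'=(1-\omega)M+\omega M''$, where $\omega=pg/\rho$. By the choice of $p$, $\ell(M')=0$. Also
\[
\rho\,Q(M')=(1-p)Q(M)+pg\,Q(M'')-\rho\,\omega(1-\omega)Q(M-M'').
\]
Here $\rho\,\omega(1-\omega)\le\min(pg,1)$, $\int\min(pg,1)^2d\Theta\le p$, and $\int g\|M''\|^2d\Theta\le E\|Y\|^2$. Integrating against $\Theta$ shows that the repair changes $EQ(M)$ by at most $Cp^{1/2}\le C\lambda^{-1/4}$. This proves (c). \done

\begin{lemma}\label{price}
For a regular sequence, $\wh\Pi=\Pi^*+\tO(\e)$, where $\Pi^*$ is non-random and bounded, and
\begin{equation}\label{low}
\Pi^*\ge b-2\sqrt m\,v-o(1).
\end{equation}
For a slowly varying sequence, $n^{-1}\sum_i\|\nu_i\|^2=o(\e)$ and $\Pi^*\le\Pi+o(1)$.
\end{lemma}

\pf{Proof.} Let $\widetilde\Pi$ be $\wh\Pi$ computed with the true $\ell$ and $Q$, and put $\Pi^*=E\widetilde\Pi$. The first claim follows from Lemma \ref{gamma}(a), (b) and (\ref{block}).

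Fix $c>0$. There is a measurable map $\chi$ on $\mathbb B$ with a finite number $k$ of values such that, for all $n$,
\[
n^{-1}\sum_iE\|Y_i-\chi(Y_i)\|^2\le c^2,\qquad n^{-1}\sum_i\|\mu_i-\chi(\mu_i)\|^2\le c^2 .
\]
To see this, map a large multiple of $\mathbb K$ to a fine finite net and all other points to 0. Then use (R3) and $|\mu_i|\le E|Y_i|$.

Within each block, group the indices by the value of $\chi(\mu_i)$. The group of a randomly chosen index is a signal for $\wh P_I$. Let $\wh M_i$ be the mean of the $Y_j$ over the group of $i$, less $\ov Y_{(i)}$. Then
\[
\widetilde\Pi\ge n^{-1}\sum_i\{-Q(\wh M_i)/2-\sqrt m\,\ell(\wh M_i)^2\}.
\]
Put $M_i^0=E\wh M_i$. By Jensen's inequality, $n^{-1}\sum_i\ell(M_i^0)^2\le v$ and $n^{-1}\sum_i\|M_i^0-\nu_i\|^2\le4c^2$. By type 2 and H\"older's inequality,
\[
\frac1n\sum_iE\|\wh M_i-M_i^0\|^2\le\frac{Ck}n\sum_I\max_{i\in I}E\|\eta_i\|^2\le Ck\,m^{-3/4}.
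\]
So $\Pi^*\ge b-Cc-2\sqrt m\,v-o(1)$. As $c$ is arbitrary, (\ref{low}) follows.

Now let the sequence vary slowly, and let $\ov P_I$ be the average of the $P_i$ over block $I$. By (S1), the triangle inequality and the convexity of $\Delta^2$,
\[
\frac1n\sum_i\|\nu_i\|^2\le\frac1n\sum_I\sum_{i\in I}\Delta(P_i,\ov P_I)^2=O(m^2n^{-\gamma})=o(\e).
\]
The images of $\wh P_I$ and $\ov P_I$ under $\chi$ are at expected total variation distance at most $(k/m)^{1/2}$. Letting $n\to\infty$ and then $c\to0$ gives
\[
n^{-1}\sum_I\sum_{i\in I}E\Delta(\wh P_I,P_i)^2\to0 .
\]
So for every fixed $\lambda$, Lemma \ref{gamma}(a), (b) give $\Pi^*\le n^{-1}\sum_i\Gamma_\lambda(P_i)+o(1)$.

Apply Lemma \ref{gamma}(c) to the indices with $Ex_i^2\ge c$ and $E\|Y_i\|^4\le1/c$. By (S2), (R3) and Lemma \ref{gamma}(a), the limiting contribution of the other indices tends to 0 with $c$. Letting $\lambda\to\infty$ and then $c\to0$ gives $\Pi^*\le\Pi+o(1)$. \done

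\begin{lemma}\label{cover}
For a regular sequence, $P(L^*\le\theta)=\Phi(z\ov\sigma/\sigma)+O(\e)$. If $v\to0$, then
\[
P(L^*\le\theta)=\Phi(z\ov\sigma/\sigma)+\e\,\phi(z)(\Pi^*-b)/\sigma+o(\e).
\]
The same holds for $L^0$ with $\Pi^*$ deleted.
\end{lemma}

\pf{Proof.} For any bounded bilinear map $B$, independence gives
\begin{equation}\label{bil}
E\sum_ic_iB(e_i,e_i)=\sum_iEB(\eta_i,\eta_i)+\sum_ic_iB(\nu_i,\nu_i).
\end{equation}
So $\zeta^*=En^{-1}\sum_ic_i\ell(e_i)e_i=\zeta+O(v^{1/2})$. Expanding the squares shows that $n^{-1}\sum_ic_i\ell(e_i)^2=\ov\sigma^2+\e U$, where
\[
U=\e\sum_i\{x_i^2-Ex_i^2+2c_i\ell(\nu_i)x_i\}-\e\sum_I\frac2{m_I-1}\sum_{i<j\ {\rm in}\ I}x_ix_j .
\]
Taylor's theorem and (\ref{block}) give
\begin{align*}
n^{1/2}(\wh\theta-\theta)&=\sigma S+\e Q(V)/2+\tO(\e^2),\\
\wh\sigma&=\ov\sigma+\e\{U+2Q(V,\zeta^*)\}/(2\ov\sigma)+\tO(\e^2),
\end{align*}
and $\wh\kappa=\kappa^*+\tO(\e)$ with $\kappa^*$ non-random and bounded. Hence
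\begin{equation}\label{rep}
n^{1/2}(L^*-\theta)/\sigma=S+\e R+hZ-z\ov\sigma/\sigma-\e(\kappa^*+\Pi^*)/\sigma+\tO(\e^2),
\end{equation}
where
\[
\sigma R=Q(V)/2-z\{U+2Q(V,\zeta^*)\}/(2\ov\sigma).
\]
By (\ref{mom}), $R$ satisfies the moment condition of Lemma \ref{edge}. Direct calculation gives
\begin{gather*}
EQ(V)=2a_{11},\quad EVS=\zeta/\sigma,\quad EUS=\kappa_3/\sigma+O(v^{1/2}),\quad EQ(V)S=O(\e),\\
\sum_{i<j}EQ(V)g_ig_j=Q(\zeta)/\sigma^2+O(\e^2),\qquad\sum_{i<j}EUg_ig_j=O(\e).
\end{gather*}
So $r_0,r_1,r_2$ are bounded, and Lemma \ref{edge} gives the first claim.

If $v\to0$, then
\[
r_0=\frac{a_{11}}\sigma,\qquad r_1=-\frac{z\{\kappa_3+2Q(\zeta)\}}{2\sigma^3}+o(1),\qquad r_2=\frac{Q(\zeta)}{2\sigma^3}+o(1).
\]
At $x=z+o(1)$, the expression in braces in Lemma \ref{edge} is therefore $\kappa/\sigma+o(1)$, where
\[
\kappa=a_{11}-\{(2z^2+1)\kappa_3+3(z^2+1)Q(\zeta)\}/(6\sigma^2).
\]
It remains to show that $\kappa^*=\kappa-b+o(1)$. By (\ref{bil}), $E(2n)^{-1}\sum_ic_iQ(e_i)=a_{11}-b+o(1)$. Also $n^{-1}\sum_iE\{\ell(e_i)-x_i\}^2\le v+O(1/m)$, so by (R3), $En^{-1}\sum_i\ell(e_i)^3=\kappa_3+o(1)$. Together with $\zeta^*-\zeta\to0$ and $\ov\sigma-\sigma\to0$, this gives the claim. \done

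\pf{The hidden arrays.} Both lower bounds use the following construction. Start from a regular sequence. For each $i$ choose a signal $A_i$ with
\[
\ell(M_i)=0,\qquad -EQ(M_i)/2\ge\Gamma_\infty(P_i)-1/n .
\]
We may take $A_i=M_i$, generated from $Y_i$, with the pairs $(X_i,A_i)$ independent. Given $A=(A_1,\ldots,A_n)$, the observations are independent, $Y_i$ has mean $\mu_i+M_i$, and $x_i$ has mean 0.

Let $\ov M$ and $\ov M_{(i)}$ be the overall and block means of the $M_j$. Let $\mathcal A$ be the set of $A$ for which all of the following hold:
\begin{gather*}
n^{-1}\sum_iE(|Y_i|^r\mid A)\le C_r+2^rC_{2r}^{1/2},\qquad r=1,2,\ldots,\\
\|\ov M\|\le n^{-0.49},\qquad\Big|n^{-1}\sum_iE(x_i^2\mid A)-\sigma^2\Big|\le n^{-0.49},\\
\Big|(2n)^{-1}\sum_iQ(M_i)+\Pi\Big|\le n^{-1/4},\qquad n^{-1}\sum_i\|\ov M_{(i)}\|^2\le m^{-1/2},\\
P(|\wh\Pi-\Pi^*|>n^{-1/4}\mid A)\le1/n .
\end{gather*}
Then $P(\mathcal A)=1-O(1/n)$. For the first line, Chebyshev's inequality bounds the $r$th failure probability by $4^{-r}/n$. The middle lines follow from (\ref{mom}), since $En^{-1}\sum_i\|\ov M_{(i)}\|^2=O(1/m)$. The last line follows from Lemma \ref{price} and Markov's inequality. All estimates below are uniform in $A\in\mathcal A$.

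Let $\widetilde x_i$ be $x_iI(|x_i|\le n^{1/8})$ less its conditional mean. Then $\sum_iE\{(\widetilde x_i-x_i)^2\mid A\}=O(n^{-k})$ for every $k$. For $\tau=O(\e)$, form a new array by multiplying the conditional law of $X_i$ by $1+\tau\widetilde x_i$. These factors are $1+O(n^{-3/8})$, so the new arrays satisfy (R1)--(R3) with common constants.

The new mean of $\ov Y$ is $\mu+\ov M+\tau\zeta_A$, where $\zeta_A=n^{-1}\sum_iE(\widetilde x_iY_i\mid A)$. This vector is bounded, and $\ell(\zeta_A)=\sigma^2+O(n^{-0.49})$. As $\ell(\ov M)=0$, the new parameter is
\[
\theta(A,\tau)=\theta+\tau\sigma^2+Q(\ov M)/2+O(|\tau|n^{-0.49}+n^{-1.47}).
\]
Its derivative in $\tau$ is $\sigma^2+o(1)$. So for fixed $\delta\ge0$ and large $n$, the equation $\theta(A,\tau)=\theta-\delta\sigma\e$ has a unique root $\tau_A$ of order $O(\e)$.

Let $P'_A$ be the probability for the array with $\tau=\tau_A$. Its density with respect to $P(\cdot\mid A)$ is $D=\prod_i(1+\tau_A\widetilde x_i)$. By orthogonality,
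\begin{equation}\label{lr}
E(D^2\mid A)\le C,\qquad E\Big\{\Big(D-1-\tau_A\sum_i\widetilde x_i\Big)^2\ \Big|\ A\Big\}\le Cn^2\tau_A^4 .
\end{equation}

\pf{Proof of Theorem \ref{fail}.} Take $\delta=0$. Then
\[
\tau_A=-Q(\ov M)/(2\sigma^2)+O(n^{-1.47})=O(n^{-0.98}).
\]
By (\ref{lr}),
\[
P'_A(L>\theta)=P(L>\theta\mid A)-\frac\e{2\sigma}\,nQ(\ov M)\,E\{S\,I(L>\theta)\mid A\}+o(\e).
\]
We average this over $\mathcal A$. By hypothesis, the events $\{L>\theta\}$ and $\{S>z\}$ differ with probability $o(1)$. Both $S$ and $nQ(\ov M)$ have bounded moments of all orders. So replacing $I(L>\theta)$ by $I(S>z)$ in the second term changes the average by $o(\e)$.

By Lyapunov's theorem and uniform integrability, $E\{S\,I(S>z)\mid A\}\to\phi(z)$ uniformly on $\mathcal A$. Also $-EnQ(\ov M)/2=-(2n)^{-1}\sum_iEQ(M_i)=\Pi+o(1)$. Hence
\[
E\{P'_A(L>\theta)\,I(A\in\mathcal A)\}=P(L>\theta)+\e\,\phi(z)\Pi/\sigma+o(\e).
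\]
For each large $n$ choose $A\in\mathcal A$ with $P'_A(L>\theta)$ at least this average, and put $P'=P'_A$. \done

\pf{Proof of Theorem \ref{honest}.} By passing to subsequences we may assume that $v$ converges. If its limit is positive, then, since $z>0$, Lemma \ref{cover} shows that the coverage eventually exceeds $1-\alpha$.

If $v\to0$, then $\Phi(z\ov\sigma/\sigma)\ge1-\alpha+cv$ for some $c>0$. Lemma \ref{cover} and (\ref{low}) give
\[
P(L^*\le\theta)\ge1-\alpha+(c-C\e\sqrt m)\,v-o(\e)\ge1-\alpha-o(\e).
\]
So $L^*$ is honest.

For a slowly varying sequence, Lemma \ref{price} gives $v=o(\e)$ and $b\to0$. Lemma \ref{cover} then gives both coverage formulas, with $\Pi^*$ in place of $\Pi$. By (\ref{rep}), Theorem \ref{fail} applies to $L^*$, and so honesty forces $\Pi^*\ge\Pi-o(1)$. The reverse inequality is in Lemma \ref{price}. Hence $\Pi^*=\Pi+o(1)$. \done

\pf{Proof of Theorem \ref{opt}.} Put $\theta_0=\theta-\delta\sigma\e$, $\psi=I(L>\theta_0)$ and $\psi^*=I(L^*>\theta_0)$. Under $P'_A$ the parameter is $\theta_0$. So honesty gives
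\begin{equation}\label{size}
E(\psi D\mid A)\le\alpha+o(\e).
\end{equation}

We first show that $\psi^*$ attains this bound. Let primes denote quantities computed for $P'_A$. The forms $\ell'$ and $Q'$ are within $O(n^{-0.49})$ of $\ell$ and $Q$. Also
\[
\nu_i'=\nu_i+M_i-\ov M_{(i)}+u_i,\qquad\mbox{where } n^{-1}\sum_i\|u_i\|^2=O(1/n).
\]
Since $\ell(M_i)=0$, we get $v'\le Cv+O(n^{-0.98})=o(\e)$. The third line in the definition of $\mathcal A$ gives $b'=\Pi+o(1)$.

By the last line of that definition and (\ref{lr}), $\wh\Pi-\Pi^*\to0$ in $P'_A$-probability. Applying Lemma \ref{price} to $P'_A$ shows that $(\Pi^*)'=\Pi^*+o(1)=\Pi+o(1)$. Lemma \ref{cover} now gives
\begin{equation}\label{sizestar}
E(\psi^*D\mid A)=\alpha+o(\e).
\end{equation}

Next we compare $\psi^*$ with the Neyman-Pearson test given $A$, using an idea of Bickel {\it et al.} (1981). Put $G=S-z+\delta$ and $k=\exp(\delta z-\delta^2/2)$. On $\mathcal A$ we have $\tau_A=-\delta\e/\sigma+O(n^{-0.98})$. Expanding the logarithms and using (\ref{rep}), we find that under $P$, on $\mathcal A$,
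\[
\log(kD)=-\delta G+\tO(n^{-0.48}),\qquad n^{1/2}(L^*-\theta_0)/\sigma=G+\tO(n^{-1/3}).
\]
So outside an event whose probability is smaller than any power of $n$,
\[
(\psi-\psi^*)(1-kD)\le Cn^{-0.3}\,I(|G|\le n^{-0.3}).
\]
Indeed, if $G>n^{-0.3}$ then $\psi^*=1$ and $kD<1$, while if $G<-n^{-0.3}$ then $\psi^*=0$ and $kD>1$.

By the Berry-Esseen theorem, $P(|G|\le n^{-0.3})=O(n^{-0.3})$. The exceptional event is negligible by (\ref{lr}). Hence
\[
E(\psi-\psi^*)\le k\,E\{(\psi-\psi^*)D\,I(A\in\mathcal A)\}+O(n^{-0.6}).
\]
By (\ref{size}) and (\ref{sizestar}), the right side is at most $o(\e)$. \done

\section*{Appendix C: Proof for Section 4}
\stepcounter{section}

\pf{Proof of Theorem \ref{high}.} (a) Let $K=n^{-1}\sum_i{\rm cov}(Y_i)$, so that $K\le\Sigma$. By (\ref{mom}), whose constant does not depend on the dimension of a Euclidean space, $\ov Y-\mu=\tO((d/n)^{1/2})$. Also $(d/n)^{3/2}=O(\e n^{-c})$ for some $c>0$. The variable $Q(\ov Y-\mu)$ has mean ${\rm tr}(QK)/n$ and variance $O(d/n^2+d^2/n^3)$. Hence
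\[
\wh\theta=\theta+\e\sigma S+{\rm tr}(QK)/(2n)+o_p(\e).
\]
Here $S$ is asymptotically standard normal, because $\sum_iEg_i^8=O(d^4/n^3)\to0$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centred symmetric $d\times d$ matrices $B_i$ with $\|B_i\|\le a$ and $\|\sum_iEB_i^2\|\le s^2$, it states that
\[
P\Big(\Big\|\sum_iB_i\Big\|>x\Big)\le2d\exp\{-x^2/(2s^2+2ax/3)\}.
\]
Apply this to the matrices $(Y_i-\mu)(Y_i-\mu)^\top$, truncated at norm $dn^c$ and centred, with $s^2=Cdn^{1+c}$ and $c>0$ arbitrary. By (R3$'$) the truncation has negligible effect. So $\|\wh\Sigma-\Sigma\|=\tO((d/n)^{1/2})$.

The function $\Lambda(Q,\Sigma)$ is monotone and homogeneous in $\Sigma$, and Lipschitz in $Q$ with constant ${\rm tr}\,\Sigma$. So $\Lambda(\wh Q,\wh\Sigma)-\Lambda(Q,\Sigma)=\tO(d(d/n)^{1/2})$. Therefore
\begin{equation}\label{plus}
L^+=\theta+\e\{\sigma S-z(\ell^\top\Sigma\ell)^{1/2}\}-\{\Lambda(Q,\Sigma)-{\rm tr}(QK)\}/(2n)+o_p(\e).
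\end{equation}
Since $\ell^\top\Sigma\ell\ge\sigma^2$ and $\Lambda(Q,\Sigma)\ge{\rm tr}(QK)$, part (a) follows.

(b) We may take $\Sigma=K=I$, so that $\|\ell\|=\sigma$. By Proposition \ref{spec} and the interlacing of eigenvalues, $\Lambda(Q,I)-{\rm tr}\,Q=\Lambda(-Q,I)=2\Pi+O(1)$. So (\ref{plus}) gives equality for $L^+$.

Let $N$ be the projection used in the proof of Proposition \ref{spec}, and put $M_i=N(Y_i-\mu)$. Then $N\ell=0$. Given the $M_i$, the $Y_i$ are independent normal with means $\mu+M_i$ and covariance $I-N$. Fix $\delta'>\delta$ and subtract $\delta'\e\,\ell/\sigma$ from each of these means.

With probability tending to 1, the shifted arrays satisfy (R1), (R2) and (R3$'$) with common constants. This follows from the bound on sample covariances above, and from Chebyshev's inequality as in the definition of $\mathcal A$. By the expansion in (a), their parameter is
\[
t(\mu+\ov M-\delta'\e\,\ell/\sigma)=\theta-\Pi/n-\delta'\sigma\e+o_p(\e).
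\]
With probability tending to 1 this is below $\theta_0=\theta-\Pi/n-\delta\sigma\e$. The event $\{L>\theta_0\}$ then has probability at most $\alpha+o(1)$ under the shifted array.

The shifted and unshifted arrays are normal with the same covariance, at Mahalanobis distance $\delta'$. By the Neyman-Pearson lemma, $\{L>\theta_0\}$ has probability at most $\Phi(\delta'-z)+o(1)$ under the unshifted array. Average over the $M_i$ and let $\delta'\downarrow\delta$. \done

\end{document}
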